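# A Neighbor-Weighted Block Criterion for Multiscale Inference About a Density, With Sharp Constants for Locating an Increase

Claude

*Autonomous unpublished manuscript*

Multiscale statistics provide simultaneous confidence statements about where a density increases. The block criterion of Rufibach and Walther detects an increase on an interval $I$ of probability $\delta$ once a standardized slope sufficiently exceeds $\sqrt{24\log(e/\delta)/n}$. We show that the constant 24 can be lowered when $I$ is part of a longer increase. Suppose that the slope condition holds on every subinterval of probability $\delta$ of some $R\supset I$, and put $a=\log(e/F(R))/\log(e/\delta)$. We introduce a criterion that weights each interval by the $p$-values of its neighbors. It has guaranteed finite sample confidence, runs in $O(n\log n)$ steps, and needs no knowledge of $R$. If $n\delta\ge\log^2(e/\delta)$, it replaces 24 by $6/(1-a)$ for $a\le 1/2$ and by $24a$ for $a\ge 1/2$. If in addition $\delta\to0$, these constants are minimax among procedures that are valid for all densities. For $R=I$ the criterion retains the constant 24 on all scales, with a smaller remainder than the block criterion. For a fixed density the constant is 6 wherever the derivative is continuous and positive. This is optimal on average over locations, whereas local tests with nonrandom critical values need 24.

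**Key Words:** Adaptive Bonferroni procedure; Fast algorithm; Local increase in a density; Multiscale test.

## 1. INTRODUCTION

The regions where a curve rises or falls are usually unknown in both position and extent, so inference about them has to examine many intervals at once. Such multiscale methods were developed by Chaudhuri and Marron (1999) and Dümbgen and Spokoiny (2001) with kernel estimates, and by Dümbgen and Walther (2008) with local spacings. Sparse collections of intervals and simple calibrations were studied by Rufibach and Walther (2010), Walther (2010), Rivera and Walther (2013), Walther and Perry (2022), and Köhne and Mies (2025). In these calibrations the critical value for an interval does not depend on whether the adjacent intervals show a signal. We show that this costs up to a factor of 4 in the sample size.

Let $X_1,\dots,X_n$ be iid with density $f$ and distribution $F$, and put $U_i:=F(X_i)$. On $\mathcal I_{jk}:=(X_{(j)},X_{(k)})$ we use the statistic of Dümbgen and Walther (2008),

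$$T_{jk}(\mathbf X):=\sqrt{\frac{3}{k-j-1}}\sum_{i=j+1}^{k-1}\Big(2\,\frac{X_{(i)}-X_{(j)}}{X_{(k)}-X_{(j)}}-1\Big).$$

Fix $\alpha\in(0,1)$. A *procedure* returns a finite collection $\mathcal D$ of intervals on which an increase is claimed. It has *confidence* $1-\alpha$ if

$$\mathbb P_g(g\text{ is nonincreasing on some }J\in\mathcal D)\le\alpha\quad\text{for every density }g. \tag{1.1}$$

We say that $\mathcal D$ *detects* $I$ if it contains an interval $J\subset I$. All intervals are bounded and open. The strength of an increase is measured by

$$H(f,I):=\inf_I f'\cdot|I|^2/\sqrt{F(I)},$$

where $\inf_I f'$ is the infimum of the difference quotients on $I$.

Write $L_n:=\log(e/F_n(I_n))$. Theorem 3 of Rufibach and Walther (2010) states that their block criterion, which uses $O(n\log n)$ intervals, detects $I_n$ with probability tending to 1 if

$$H(f_n,I_n)\ge\big(\sqrt{24}+b_nL_n^{-1/4}\big)\sqrt{L_n/n},\qquad b_n\to\infty. \tag{1.2}$$

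With all $O(n^2)$ intervals, $L_n^{-1/4}$ can be replaced by $L_n^{-1/2}$. The constant $\sqrt{24}$ is minimax when $(\log n)^2/n\le F_n(I_n)\to0$ (Dümbgen and Walther 2008, theorem 4.1).

That lower bound concerns an isolated increase. But the short intervals on which one hopes to certify an increase of a smooth density lie inside a much longer increase. Our main contribution is to find the sharp constant in terms of the extent of this longer increase, for the range of scales given in the abstract. A single fast procedure attains it, and the same procedure improves (1.2) for isolated increases.

The method draws on several ideas from multiple testing. Large $p$-values were used to assess the number of true null hypotheses by Schweder and Spjøtvoll (1982), and to sharpen the Bonferroni procedure by Finner and Gontscharuk (2009) and Guo (2009). Our weights are, up to scaling, compound e-values in the sense of Ignatiadis, Wang, and Ramdas (2024), and they resemble the passing on of unused level in Wiens (2003). Cai, Sun, and Xia (2022) used spatial neighbors to build weights for the false discovery rate. Data-dependent thresholds were used for monotonicity with asymptotic level by Chetverikov (2019) and Zhao and Kaplan (2026). Davis and Walther (2026) lowered multiscale thresholds for changepoints by passing to the false discovery rate. Here the finite sample guarantee (1.1) is kept.

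Section 2 explains where the gain comes from. Section 3 constructs the intervals, and Section 4 gives the criterion and the main theorem. Section 5 shows that its constant is sharp, and Section 6 treats a fixed smooth density. Conclusions are in Section 7, computational details and remarks in Section 8, and all proofs in the Appendix.

## 2. CALIBRATING WITH THE HELP OF THE NEIGHBORS

For intervals $I\subset R$ put

$$\delta:=F(I),\qquad \rho:=F(R),\qquad L:=\log\frac e\delta,\qquad a:=\frac{\log(e/\rho)}{L}\in(0,1].$$

Thus $R$ has room for $\rho/\delta=e^{(1-a)L}$ disjoint intervals of probability $\delta$. We consider the condition

$$H(f,J)\ge C\sqrt{L/n}\quad\text{for every interval }J\subset R\text{ with }F(J)=\delta. \tag{2.1}$$

For $R=I$ this is the usual condition on $H(f,I)$. The constant will turn out to be $C=\sqrt{24}\,s(a)$, where

$$s(a):=\begin{cases}\dfrac{1}{2\sqrt{1-a}}, & a\le 1/2,\\[2mm] \sqrt a, & a\ge 1/2.\end{cases} \tag{2.2}$$

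For $a=0,\frac14,\frac12,\frac34,1$ the values of $24s(a)^2$ are $6,8,12,18,24$.

The following heuristic leads to (2.2). Under (2.1) the statistics on disjoint subintervals of $R$ behave like normal variables with variance 1 and mean at least $\mu=C\sqrt{L/12}$. None of them falls much below $-\tau$, where $\tau=(\sqrt{2(1-a)L}-\mu)_+$. If many more than $e^{\tau^2/2}$ of these intervals were flat, a smaller value would have appeared. So each of the roughly $e^{aL}$ possible positions of $R$ has to be charged for only $e^{\tau^2/2}$ tests. The equation $\mu^2/2=aL+\tau^2/2$ has the solution $\mu=s(a)\sqrt{2L}$.

## 3. A FAST APPROXIMATION BY CHAINS

To use this idea with finite samples, we arrange the intervals in *chains* of adjacent intervals, as described in Table 1. Given the endpoints of a chain, the statistics $T_{jk}(\mathbf U)$ of its members are iid. We assume $n\ge3$.

**Table 1.** Enumeration of the chains.

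> For each block $l=1,\dots,\lfloor\log_2(n/\log n)\rfloor$:
>
> 1. Take the distinct lengths $m=\lceil n2^{-l}(1+r/\sqrt l)\rceil$, for integers $0\le r<\sqrt l$.
> 2. For each $m$, put $d=\lceil m/l^2\rceil$ and take the offsets $o=1,1+d,1+2d,\dots$ with $o\le m$.
> 3. For each $(m,o)$, form the chain $\mathcal I_{o+(i-1)m,\;o+im}$, $i=1,\dots,N$, where $N=\lfloor(n-o)/m\rfloor$.

Let $n_l$ be the number of intervals in block $l$. Each length has at most $\min(l^2,m)$ offsets, and $N<2^l$. Hence

$$n_l\le\lceil\sqrt l\,\rceil\min(l^22^l,\,3n). \tag{3.1}$$

The grid of offsets is finer than the grid of lengths. The reason is that an increasing density may be very small near the left end of $I$, so that a little probability there can account for much of $|I|$.

## 4. THE WEIGHTED BLOCK CRITERION

Let $\Psi_m$ be the distribution function of $\sqrt{3/(m-1)}\sum_{r=1}^{m-1}(2V_r-1)$, where the $V_r$ are iid $U[0,1]$. Consider a chain of block $l$ with length parameter $m$ and statistics $T_1,\dots,T_N$. Put $q_i:=\Psi_m(T_i)$ and $p_i:=1-q_i$. A small $p_i$ indicates an increase, and a small $q_i$ is evidence against one. Define

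$$W_i:=1+\sum_{t<i}\min(q_t,\dots,q_{i-1})+\sum_{t>i}\min(q_{i+1},\dots,q_t). \tag{4.1}$$

Every position $t$ sends one unit of weight to $i$, discounted by the smallest $q$ met on the way. We include the $i$th interval in $\mathcal D^+_{w}(\alpha)$ if

$$p_i\le\epsilon_lW_i,\qquad \epsilon_l:=\frac{\alpha}{7\,l^3\,n_l}. \tag{4.2}$$

Exchanging $p$ and $q$ gives a collection $\mathcal D^-_w(\alpha)$ for decreases. As in the block criterion, block $l$ receives a share of $\alpha$ of order $l^{-2}$. No simulation is needed.

**Theorem 1.** *For every $n\ge3$ and every density $f$, with probability at least $1-\alpha$ there is no interval in $\mathcal D_w^+(\alpha)$ on which $f$ is nonincreasing and none in $\mathcal D_w^-(\alpha)$ on which $f$ is nondecreasing. The chains contain $O(n\sqrt{\log n}\,\log\log n)$ intervals. Both collections can be computed in $O(n\log n)$ steps, counting an evaluation of $\Psi_m$ as one step.*

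Remark 1 shows how to replace these evaluations by a small table. Our main result is the following.

**Theorem 2.** *Let $f_n$ be densities and let $I_n\subset R_n$ be intervals such that, for each $n$, either $R_n=I_n$ or $n\delta_n\ge L_n^2$. Suppose that (2.1) holds with*

$$C_n=\sqrt{24}\,s(a_n)+\frac{b_n}{\sqrt{L_n}},\qquad b_n\to\infty.$$

*Then $\mathbb P_{f_n}(\mathcal D_w^+(\alpha)\text{ detects }I_n)\to1$.*

*Isolated increases.* For $R_n=I_n$ we have $s(a_n)=1$ and no restriction on the scale. So (1.2) is sufficient for detection, and it remains so with $L_n^{-1/2}$ in place of $L_n^{-1/4}$.

*Extended increases.* If $n\delta_n\ge L_n^2$ and $\limsup a_n<1$, the leading constant is smaller than $\sqrt{24}$, by a factor of up to 2. The interval $I_n$ may lie anywhere in $R_n$, and nothing is assumed outside $R_n$.

## 5. OPTIMALITY OF THE CONSTANT

The function $s$ cannot be improved, and the lower bound has the same precision as Theorem 2.

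**Theorem 3.** *Let $0<\delta_n\le\rho_n\le1$ with $\delta_n\to0$ and $n\delta_n\ge L_n^2$, and let $b_n\to\infty$. For any sequence of procedures $\mathcal D_n$ with confidence $1-\alpha$, there are densities $f_n$ and intervals $I_n\subset R_n$ with probabilities $\delta_n$ and $\rho_n$ such that (2.1) holds with*

$$C_n=\sqrt{24}\,s(a_n)-\frac{b_n}{\sqrt{L_n}}$$

*and $\mathbb P_{f_n}(\mathcal D_n\text{ detects }I_n)\le\alpha+o(1)$.*

The case $a_n=1$ is essentially the lower bound of Dümbgen and Walther (2008). For general $a_n$ we hide flat pieces at random in an increasing density. They are too sparse to be noticed within any one $R_n$, in the manner of the sparse mixtures of Ingster (1997) and Donoho and Jin (2004). Yet they are numerous enough that a procedure making many claims is almost certain to hit one.

## 6. INFERENCE ABOUT A SMOOTH DENSITY

For a fixed density it is natural to ask how short an interval can be detected at a point $x$. Put

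$$I_n(x):=(x,\,x+h_n(x)),\qquad h_n(x):=\Big(c\,\frac{f(x)}{f'(x)^2}\,\frac{\log n}{n}\Big)^{1/3}.$$

For these intervals $L_n\sim\frac13\log n$, so the constant 24 corresponds to $c=8$ (Dümbgen and Walther 2008, example 1A).

Call a procedure *local* if it reports intervals $\mathcal I_{jk}$ and the decision about $\mathcal I_{jk}$ depends only on $n,j,k$ and $X_{(j)},\dots,X_{(k)}$. Any choice of local statistics with nonrandom critical values is of this kind. This includes the three calibrations compared by Rufibach and Walther (2010).

**Theorem 4.** *Let the density $f$ be continuously differentiable with $f'>0$ on an open interval $V$. Let $[u,v]\subset V$ with $u<v$, and let $c>0$.*

*(a) If $c>2$, then $\mathbb P_f(\mathcal D_w^+(\alpha)\text{ detects }I_n(x))\to1$ for every $x\in V$.*

*(b) If $c<2$, then every sequence of procedures with confidence $1-\alpha$ satisfies*

$$\limsup_{n\to\infty}\frac1{v-u}\int_u^v\mathbb P_f\big(\mathcal D_n\text{ detects }I_n(x)\big)\,dx\le\alpha. \tag{6.1}$$

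*(c) If $c<8$, then (6.1) holds for every sequence of local procedures with confidence $1-\alpha$.*

Part (b) holds at each individual $f$, even for a procedure designed with that $f$ in mind. Some averaging over $x$ is needed, since a procedure could spend all of $\alpha$ at one point. By (a) and (c), the weighted criterion asymptotically reaches a given resolution with one quarter of the observations that a local procedure requires.

## 7. CONCLUSIONS

The multiple testing penalty for an interval depends on how many intervals around it could be flat, and the data carry information about this number. The weights (4.1) extract that information in linear time without giving up finite sample confidence. For $n\delta\ge L^2$ and $\delta\to0$ they attain the sharp constant $\sqrt{24}\,s(a)$. For a fixed smooth density they give a resolution that no local procedure can match.

## 8. COMPUTATIONAL DETAILS AND REMARKS

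### 8.1 Computing the Weights

Put $S_0:=0$ and $S_i:=\sum_{t\le i}\min(q_t,\dots,q_i)$. Let $h$ be the last index before $i$ with $q_h<q_i$, or $h=0$ if there is none. Then $S_i=S_h+(i-h)q_i$. A stack yields all these indices in $O(N)$ steps, since each index is pushed and popped at most once. The first sum in (4.1) is $S_{i-1}$, and a backward pass gives the second.

### 8.2 Remarks

*Remark 1:* One may round each $p_i$ up and each $q_i$ down to the set $\{0\}\cup\{2^{-r}:0\le r\le2\log_2n\}$. This only removes claims, so the confidence level is kept. The bounds on $q_i$ and $\epsilon_lW_i$ in the proof of Theorem 2 are of larger order than $n^{-2}$, so the proof changes only by constant factors. It then suffices to tabulate $O(\log n)$ quantiles for each $m$. A look-up by bisection takes $O(\log\log n)$ steps, and the total remains $O(n\log n)$.

*Remark 2:* The gain in power is an asymptotic result, and we report no simulations. The union bound behind (4.2) loses powers of $l$, which may matter in moderate samples. One can guard against this by running (4.2) and the original block criterion at level $\alpha/2$ each. We do not determine the sharp constant when $n\delta<L^2$.

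## APPENDIX: PROOFS

### A.1 Known Results

We use three published facts.

**(F1)** If $f$ is nonincreasing on $\mathcal I_{jk}$, then $T_{jk}(\mathbf X)\le T_{jk}(\mathbf U)$. The reverse inequality holds if $f$ is nondecreasing there (Dümbgen and Walther 2008, proposition 2.1).

**(F2)** Let $J=\mathcal I_{j,j+m}$ and condition on all order statistics outside $J$, including its endpoints. If $\inf_Jf'\ge0$, then for $x\ge0$

$$\mathbb P\big(T_{j,j+m}(\mathbf X)\le\mu(J)-x\big)\le e^{-x^2/2},\qquad \mu(J):=H(f,J)\sqrt{\frac{m-1}{12F(J)}}.$$

Also $1-\Psi_m(x)\le e^{-x^2/2}$. Both are the Chernoff bounds given by proposition 4.1 of Dümbgen and Walther (2008).

**(F3)** For $0\le x=o(\sqrt m)$ we have $\log(\Psi_m(-x)/\Phi(-x))=O((1+x^3)/\sqrt m)$, where $\Phi$ is the standard normal distribution function. This is Cramér's theorem (Petrov 1975, chap. VIII).

Now let $H(f,I)>0$, and write $I_\theta$ for the subinterval of $I$ with the same left endpoint and probability $\theta F(I)$. Since $F(I)\ge\inf_If'\,|I|^2/2$ and $f$ increases on $I$,

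$$H(f,I)\le2\sqrt{F(I)},\qquad |I_\theta|\ge\theta|I|. \tag{A.1}$$

Since $\inf_{I_\theta}f'\ge\inf_If'$,

$$H(f,I_\theta)\ge\theta^{-1/2}\big(|I_\theta|/|I|\big)^2H(f,I)\ge\theta^{3/2}H(f,I). \tag{A.2}$$

### A.2 Proof of Theorem 1

Fix a chain of block $l$ and condition on its endpoints. This determines the set $\mathcal N$ of indices $i$ such that $f$ is nonincreasing on the $i$th member. Let $q_i^0$ be $q_i$ computed from $\mathbf U$. Conditionally, the $q_i^0$ are iid $U[0,1]$. By (F1), $q_i\le q_i^0$ and $p_i\ge1-q_i^0$ for $i\in\mathcal N$.

For $i\in\mathcal N$ and $1\le t\le N$, let $\mathcal N_{it}$ consist of the elements of $\mathcal N$ between $i$ and $t$, both included. With $\min\emptyset:=1$,

$$W_i\le W_i^0:=\sum_{t=1}^N\min\{q_h^0:h\in\mathcal N_{it}\setminus\{i\}\}.$$

Conditionally, $W_i^0$ is independent of $q_i^0$. The minimum of $r-1$ independent uniforms has mean $1/r$, so $W_i^0$ has mean $\sum_t1/\#\mathcal N_{it}$. Hence the expected number of $i\in\mathcal N$ satisfying (4.2) is at most

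$$\epsilon_l\sum_{t=1}^N\sum_{i\in\mathcal N}\frac1{\#\mathcal N_{it}}\le2N\epsilon_l\sum_{r=1}^N\frac1r\le2Nl\epsilon_l.$$

The first inequality holds because, for fixed $t$, the numbers $\#\mathcal N_{it}$ are distinct for $i\ge t$ and also for $i<t$. The second uses $N<2^l$.

The same bound applies to decreases. Summing over all chains, the expected number of false claims is at most

$$\sum_l4\,l\,n_l\,\epsilon_l\le\frac{4\alpha}{7}\sum_l l^{-2}<\alpha.$$

For the count we use (3.1). The blocks with $2^l\le n/(\log n)^2$ contain $O(n\sqrt{\log n})$ intervals in total. Each of the remaining $O(\log\log n)$ blocks contains $O(n\sqrt{\log n})$ intervals. After sorting, each $T_{jk}$ is obtained in constant time from cumulative sums, and Section 8.1 gives the weights in constant amortized time. ∎

### A.3 Proof of Theorem 2

We drop the index $n$, write $s=s(a)\in[\frac12,1]$, and pass to subsequences when convenient. All inequalities are meant for large $n$. The hypothesis gives

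$$\sqrt n\,H(f,I)\ge s\sqrt{24L}+b\ge\sqrt{6L}+b. \tag{A.3}$$

**Step 1: Reductions.** A procedure that detects a subinterval of $I$ also detects $I$.

Suppose that $L$ is bounded, and take $\theta=b^{-1/3}$. By (A.2), $\sqrt nH(f,I_\theta)\ge\sqrt b$, while $L':=\log(e/F(I_\theta))$ tends to infinity and is $O(\log b)$. So the hypothesis holds with $I_\theta$ in place of both $I$ and $R$, and with $\sqrt b-\sqrt{24L'}\to\infty$ in place of $b$. We may therefore assume $L\to\infty$.

Next we may assume that

$$H(f,I_\theta)\le4H(f,I)\quad\text{for all }\theta\in[L^{-2},1]. \tag{A.4}$$

Indeed, if (A.4) fails at $\theta$, then $L'=\log(e/F(I_\theta))\le L+2\log L\le2L$. By (A.3),

$$\sqrt nH(f,I_\theta)\ge4\sqrt{6L}+b\ge\sqrt{24L'}+b.$$

So we can replace both $I$ and $R$ by $I_\theta$. Each replacement increases $L$ and multiplies $H$ by more than 4. Since $H\le2$, finitely many replacements lead to (A.4).

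Finally, decrease $b$ so that $b\le\sqrt L$, and put

$$M:=n\delta,\qquad \omega:=\sqrt b\to\infty,\qquad \gamma:=\omega/\sqrt L\to0.$$

We have $M\ge6L$. For $R=I$ this follows from (A.1) and (A.3), and otherwise from $M\ge L^2$. Since $L=\log(en/M)$, it follows that $M\ge5\log n$. Note also that $\gamma M\ge\omega\sqrt M$.

**Step 2: Choice of the length.** Choose $l$ with $n2^{-l}\le(1-2\gamma)M<n2^{1-l}$. This block occurs in Table 1 because $M\ge5\log n$. Moreover $l\sim L/\log2$ and $2^l\le4/\delta$, so (3.1) gives

$$\epsilon_l\ge\exp(-L-O(\log L)). \tag{A.5}$$

The block has a length $m$ within $M/\sqrt l+1=o(\gamma M)$ of $(1-2\gamma)M$, and its offset spacing satisfies $d\le M/l^2+1=o(\gamma M)$. Thus

$$(1-3\gamma)M\le m<m+d\le(1-\gamma)M. \tag{A.6}$$

From now on we consider only chains of block $l$ with this $m$. There are at most $l^2$ of them.

Suppose that a member $J$ of such a chain satisfies

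$$J\subset J'\subset R,\qquad F(J')=\delta,\qquad |J|\ge(1-5\gamma)|J'|$$

for some interval $J'$. Then (2.1) and $F(J)\le\delta$ give

$$\mu(J)\ge\Big(s\sqrt{2L}+\frac{\omega^2}{\sqrt{12}}\Big)(1-5\gamma)^2\sqrt{\frac{m-1}{M}}\ge s\sqrt{2L}+2\omega. \tag{A.7}$$

The last step holds because the first factor is at most $2\sqrt L$, so the other two factors cause a loss of only $O(\gamma\sqrt L)=O(\omega)$.

**Step 3: An interval inside $I$ with a small $p$-value.** The indices $o+im$, taken over all offsets and all $i\ge0$, start at 1 and have gaps of at most $d$. Let $j$ be the first of them with $X_{(j)}>\inf I$, and put $J_0:=\mathcal I_{j,j+m}$.

By (A.6) and Chebyshev's inequality, with probability tending to 1 the interval $I$ contains at least $m+d$ observations and $I_{1-4\gamma}$ contains fewer than $m$. Then $J_0$ belongs to a chain, $J_0\subset I$, and by (A.1)

$$X_{(j+m)}-\inf I\ge(1-4\gamma)|I|.$$

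Write $(\inf I,X_{(j)})=I_\theta$. As $X_{(j)}$ is among the first $d$ observations in $I$, we have $\theta=O_p(d/M)=O_p(L^{-2}+M^{-1})$. We claim that $|I_\theta|/|I|=O_p(L^{-1/2})$.

- If $M\ge L^2$, then $\theta=O_p(L^{-2})$. By (A.2) and (A.4), $(|I_\theta|/|I|)^2\le4\max(\theta,L^{-2})^{1/2}=O_p(1/L)$.
- If $M<L^2$, then $\theta=O_p(1/M)$. By (A.1)–(A.3), $(|I_\theta|/|I|)^2\le2\theta\sqrt\delta/H(f,I)\le\theta\sqrt{M/L}=O_p(1/L)$.

This proves the claim. Hence $|J_0|\ge(1-5\gamma)|I|$ with probability tending to 1, and then (A.7) applies with $J'=I$.

For each $j_0$, the event $\{j=j_0\}$ depends only on $X_{(1)},\dots,X_{(j_0)}$. So (F2) applies to $J_0$. With probability tending to 1, its statistic exceeds $s\sqrt{2L}+\omega$ and its $p$-value satisfies

$$p\le\exp\big(-s^2L-\omega\sqrt{L/2}\big). \tag{A.8}$$

**Step 4: The weight of $J_0$.** We show that, with probability tending to 1, this weight satisfies

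$$W\ge\exp\big((1-s^2)L-O(\sqrt L)\big). \tag{A.9}$$

Together with (A.5), (A.8), and $\omega\to\infty$, this gives $p\le\epsilon_lW$ and proves the theorem. For $R=I$, (A.9) follows from $W\ge1$ and $s=1$. So let $M\ge L^2$.

The $F$-probability of any chain member is distributed as $U_{(m)}$, and so is $1-U_{(n+1-m)}$. By (A.6) and the Chernoff bounds for the binomial distribution,

$$\mathbb P\big(U_{(m)}\notin[(1-4\gamma)\delta,\,\delta]\big)\le2e^{-\gamma^2M/2}\le2e^{-\omega^2L/2}.$$

There are at most $l^22^l=e^{O(L)}$ members. So the following event $\mathcal B$ has probability tending to 1: all members have probability in $[(1-4\gamma)\delta,\delta]$, and both $U_{(m)}$ and $1-U_{(n+1-m)}$ are at most $\delta$. On $\mathcal B$, the endpoints of each chain cut the real line into pieces of probability at most $\delta$.

Let $R^\circ:=\{y\in R:F((y,\sup R))>\delta\}$. This is a left portion of $R$ with probability $\rho-\delta$. Call a member *good* if its left endpoint lies in $R^\circ$ and its probability lies in $[(1-4\gamma)\delta,\delta]$. Goodness depends only on the endpoints. By (A.1), a good member satisfies (A.7), where $J'$ is the interval with the same left endpoint and probability $\delta$.

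Put $\tau:=\sqrt{2(s^2-a)L}$. From (2.2) one checks that

$$0\le s^2-a\le\tfrac14,\qquad s+\sqrt{s^2-a}\ge\sqrt{1-a}.$$

By (F2), the conditional probability that a good member has a statistic at most $-\tau$ is bounded by

$$\exp\big(-(s\sqrt{2L}+\tau+2\omega)^2/2\big)\le\exp\big(-(1-a)L-\sqrt L\big).$$

Each chain has at most $2\rho/\delta=2e^{(1-a)L}$ good members, and $l^2e^{-\sqrt L}\to0$. Hence, with probability tending to 1, every good member has a $q$-value of at least

$$q_*:=\Psi_m(-\tau)\ge\exp\big(-(s^2-a)L-O(\sqrt L)\big).$$

Here we used (F3) with $\tau^2\le L/2$ and $m\ge L^2/2$.

Now work on $\mathcal B\cap\{J_0\subset I\}$ and consider the chain of $J_0$. At least $\rho/\delta-2$ of its endpoints lie in $R^\circ$, and its last endpoint does not. So it has at least $\rho/\delta-2$ good members, and these are consecutive.

If there are good members and $J_0$ is not one of them, then $J_0$ lies to their right. In that case its left neighbor starts in $R$, and the two intervals together have probability at least $2(1-4\gamma)\delta>\delta$. So that neighbor is good. In all cases, $J_0$ and the good members form an unbroken run.

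Each position in this run contributes at least $q_*$ to (4.1). Therefore

$$W\ge\max(1,\rho/\delta-2)\,q_*\ge\tfrac13e^{(1-a)L}q_*,$$

which is (A.9). ∎

### A.4 A Lemma for the Lower Bounds

Let $f$ be positive on disjoint intervals $J_1,\dots,J_N$, which we call cells. On $J_i$ put $\lambda_i:=F(J_i)/(|J_i|f)$. Suppose that for some $\eta<1$ and $\mu\ge1$,

$$|\lambda_i-1|\le\eta\ \text{ on }J_i,\qquad (1-\eta)^{-3}\,n\int_{J_i}(\lambda_i-1)^2f\le\mu^2\qquad(i=1,\dots,N). \tag{A.10}$$

Let $K>0$ be such that $\pi:=N^{-1}\exp(\mu^2/2+2K\mu)\le1$.

To *flatten* a cell means to replace $f$ on it by its average. Let $Q$ be the law of the sample when each cell is first flattened independently with probability $\pi$. For a set $B$ of cells, define $Q_B$ in the same way, except that the cells in $B$ are never flattened.

Fix a procedure with confidence $1-\alpha$, and let $E_i$ be the event that it detects $J_i$. Put

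$$\alpha_K:=\frac{\alpha}{1-\exp(-e^K)}+e^{1/2-K},$$

so that $\alpha_K\to\alpha$ as $K\to\infty$.

**Lemma 1.**

*(a) $N^{-1}\sum_iQ(E_i)\le\alpha_K$.*

*(b) For $\beta\in[1,2]$, $\ \|Q-Q_B\|_{TV}^2\le2\,\#B\,N^{-\beta}\exp(\beta^2(\mu+2K)^2/2)$.*

*(c) If the procedure is local, then $N^{-1}\sum_i\mathbb P_f(E_i)\le\alpha_K$.*

*Proof.* Let $\Lambda_i:=\prod_{r:X_r\in J_i}\lambda_i(X_r)$. Let the $\sigma$-field $\mathcal G$ record the cell of each observation, and the values of the observations outside all cells. Flattening does not change the law of this information. Given $\mathcal G$, the data in different cells are independent, and $\mathbb E_f(\Lambda_i\mid\mathcal G)=1$. Also

$$dQ/d\mathbb P_f=\prod_i(1-\pi+\pi\Lambda_i).$$

Since $\int_{J_i}(\lambda_i-1)f=0$, Taylor's formula and (A.10) give, for $t\in[-1,0]\cup[1,2]$,

$$\mathbb E_f\Lambda_i^t=\Big(1+\int_{J_i}(\lambda_i^t-1)f\Big)^n\le\exp\big(t(t-1)\mu^2/2\big). \tag{A.11}$$

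Put $z:=\exp(-\mu^2/2-K\mu)<1$, so that $N\pi z=e^{K\mu}\ge e^K$. Markov's inequality with $t=-1/\mu$ yields

$$Q(\Lambda_i<z)\le\mathbb P_f(\Lambda_i<z)\le e^{1/2-K}. \tag{A.12}$$

The first inequality holds because $1-\pi+\pi\Lambda_i\le1$ on this event.

(a) Given the data, the cells are flattened independently, with posterior probabilities $\pi\Lambda_i/(1-\pi+\pi\Lambda_i)$. If $\Lambda_i\ge z$, this probability is at least $\pi z\ge e^K/N$. Let $Y$ be the number of detected cells with $\Lambda_i\ge z$. Detecting a flattened cell is a false claim, so (1.1) and concavity give

$$\alpha\ge\mathbb E_Q\big(1-\exp(-e^KY/N)\big)\ge\big(1-\exp(-e^K)\big)\,\mathbb E_QY/N.$$

Adding (A.12) proves (a).

(b) The squared total variation distance is at most the squared Hellinger distance $\int(\sqrt{dQ}-\sqrt{dQ_B})^2$. The latter is subadditive over independent components. Applying this conditionally on $\mathcal G$ gives

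$$\|Q-Q_B\|_{TV}^2\le\sum_{i\in B}\mathbb E_f\big(\sqrt{1+\pi(\Lambda_i-1)}-1\big)^2.$$

For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le\min(|y|,y^2)\le|y|^\beta$. By (A.11), each term is therefore at most

$$\pi^\beta\big(1+\mathbb E_f\Lambda_i^\beta\big)\le2\pi^\beta e^{\beta(\beta-1)\mu^2/2}=2N^{-\beta}e^{\beta^2\mu^2/2+2\beta K\mu}.$$

This implies (b).

(c) Let $g$ be $f$ with all cells flattened, and put $Z:=\sum_i\mathbb P_g(E_i\mid\mathcal G)$. Given $\mathcal G$, the event $E_i$ depends only on the data in $J_i$, because the procedure is local. So the $E_i$ are conditionally independent, and (1.1) gives $\mathbb E(1-e^{-Z})\le\alpha$. Moreover,

$$\mathbb P_f(E_i,\Lambda_i\ge z\mid\mathcal G)\le\mathbb P_g(E_i\mid\mathcal G)/z,$$

and $Nz\ge e^K$ because $\pi\le1$. Thus

$$\frac1N\sum_i\mathbb P_f(E_i,\Lambda_i\ge z\mid\mathcal G)\le\min(1,Ze^{-K})\le\frac{1-e^{-Z}}{1-\exp(-e^K)}.$$

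Take expectations and add (A.12). ∎

### A.5 Proof of Theorem 3

Decreasing $b$ makes the assertion stronger, so assume $b\le\sqrt L$. Put

$$\sigma:=\frac{s\sqrt{24L}-b/2}{\sqrt{n\delta}}=O(L^{-1/2}),\qquad\kappa:=\sigma/\delta,$$

and let $f(x):=1/(1-\kappa x)$ on $(0,(1-e^{-\kappa})/\kappa)$. This density satisfies $f=e^{\kappa F}$ and $f'=\kappa f^2$.

The interval $J$ between the quantiles $w$ and $w+\delta$ has length $e^{-\kappa w}(1-e^{-\sigma})/\kappa$, and $\inf_Jf'=\kappa e^{2\kappa w}$. Hence

$$\sqrt nH(f,J)=\sqrt{n\delta}\,(1-e^{-\sigma})^2/\sigma\ge\sqrt{n\delta}\,\sigma(1-\sigma)\ge s\sqrt{24L}-b \tag{A.13}$$

for large $n$.

Take $N=\lfloor1/\delta\rfloor$ consecutive cells of probability $\delta$. On each cell, $\lambda_i$ is distributed under $f$ as $e^{-\sigma V}/\mathbb Ee^{-\sigma V}$ with $V\sim U[0,1]$. So $|\lambda_i-1|=O(\sigma)$, and its variance is $\sigma^2(1+O(\sigma))/12$. Now

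$$\sqrt{n\delta/12}\;\sigma\,(1+O(\sigma))=s\sqrt{2L}-b/\sqrt{48}+O(1).$$

Therefore (A.10) holds with $\mu:=s\sqrt{2L}-b/8$.

Take $K:=b/32$. Then $(\mu+2K)^2/2=s^2L-\Delta$ with $\Delta\to\infty$. As $N\ge e^{L-1}/2$ and $s\le1$, we get $\pi\to0$.

By Lemma 1(a), some cell $I=J_i$ has $Q(E_i)\le\alpha+o(1)$. Choose $R\supset I$ of probability $\rho$ within the support of $f$, and let $B$ be the set of cells that meet $R$. Then $\#B\le\rho/\delta+2\le3e^{(1-a)L}$.

Take $\beta:=\max(1,2(1-a))$. By (2.2), $\beta^2s^2=\beta-1+a$. So Lemma 1(b) gives

$$\|Q-Q_B\|_{TV}^2=O\Big(\exp\big((1-a-\beta+\beta^2s^2)L-\beta^2\Delta\big)\Big)=O(e^{-\Delta})\to0.$$

Thus $Q_B(E_i)\le\alpha+o(1)$, and the same bound holds for at least one density in the mixture $Q_B$. That density equals $f$ on $R$, so it satisfies (2.1) by (A.13). ∎

### A.6 Proof of Theorem 4

Note that $f>0$ on $V$.

(a) Apply Theorem 2 with $I_n=I_n(x)$ and $R_n=(x,x+1/\log n)$. Then $\delta_n\sim f(x)h_n(x)$, so $L_n\sim\frac13\log n$, $n\delta_n\ge L_n^2$ for large $n$, and $a_n\to0$. By continuity of $f$ and $f'$, uniformly over $J\subset R_n$ with $F(J)=\delta_n$,

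$$nH(f,J)^2\sim nh_n(x)^3f'(x)^2/f(x)=c\log n\sim3cL_n.$$

Since $3c>6=24s(0)^2$, the hypothesis of Theorem 2 holds.

(b), (c) Choose $c<c_1<c_2$, with $c_2<2$ for (b) and $c_2<8$ for (c). Put $\phi:=f/f'^2$. By splitting $[u,v]$ into finitely many pieces, we may assume $c\max\phi\le c_1\min\phi$ on $[u,v]$. Let

$$h:=\max_{x\in[u,v]}h_n(x),\qquad N:=\lfloor(v-u)/h\rfloor=n^{1/3+o(1)}.$$

For $y\in[0,h)$ take the cells $J_i=(x_i,x_i+h)$ with $x_i=u+y+(i-1)h$, $i=1,\dots,N$. Then $I_n(x_i)\subset J_i$. Uniformly in $i$ and $y$, we have $|\lambda_i-1|=O(h)$ and

$$n\int_{J_i}(\lambda_i-1)^2f=(1+o(1))\frac{nh^3}{12\,\phi(x_i)}\le(1+o(1))\frac{c_1\log n}{12}.$$

So (A.10) holds with $\mu^2=c_2(\log n)/12$. With $K=\log\log n$ we obtain $\pi=n^{c_2/24-1/3+o(1)}\to0$.

For (c), Lemma 1(c) now gives

$$\frac1N\sum_i\mathbb P_f(E_i)\le\alpha+o(1)\quad\text{uniformly in }y. \tag{A.14}$$

For (b), let $B$ consist of all cells, so that $Q_B=\mathbb P_f$. Lemma 1(b) with $\beta=2$ gives

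$$\|Q-\mathbb P_f\|_{TV}^2\le n^{c_2/6-1/3+o(1)}\to0,$$

and (A.14) follows from Lemma 1(a).

As $y$ ranges over $[0,h)$, the points $x_i$ cover $[u,v]$ except for a set of length at most $h$. Integrating (A.14) over $y$ yields (6.1). ∎
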